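\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{counterexample}{Counterexample}[section]
\numberwithin{equation}{section}
\newcommand{\bl}{\boldsymbol\lambda}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bn}{\boldsymbol\nu}
\newcommand{\ba}{\boldsymbol a}
\newcommand{\bb}{\boldsymbol b}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\wmaj}{\stackrel{w}{\succeq}}
\newcommand{\maj}{\stackrel{m}{\succeq}}
\newcommand{\D}{\mathcal D}
\newcommand{\pf}{\noindent\textbf{Proof: }}
\newcommand{\eop}{\hfill$\Box$\par\medskip}
\title{Sharp limits of relative ageing for $k$-out-of-$n$ systems with heterogeneous proportional odds components}
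\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the hazard ratio of two $k$-out-of-$n$ systems whose independent components follow the proportional odds model with a common baseline. If the squared parameters are ordered by weak supermajorization, the ratio never exceeds $k$ times an earlier value. If they are ordered by majorization, the factor is $\max\{1,k-1\}$. Both factors are best possible for every $k$ and $n$, and for series systems the squares are not needed. Thus majorization of the squares guarantees the relative ageing order exactly when $k\le2$. We also give a necessary and sufficient condition for a homogeneous system to age faster than a heterogeneous one.
\end{abstract}

\section{Introduction}
Majorization has been used to compare systems of heterogeneous components since the work of \cite{pp}. Most of these comparisons decide which system lives longer. A different question is which system ages faster, in the sense that the ratio of the hazard rates is monotone; see \cite{kr} and \cite{sd}. We consider it for the $k$-out-of-$n$ system, which needs $k$ working components in order to work. With component lifetimes $X_1,\dots,X_n$, its lifetime is the order statistic $X_{n-k+1:n}$, abbreviated here to $X_{k|n}$. The parallel system has $k=1$ and the series system has $k=n$.

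Relative ageing of systems of identically distributed components is studied by \cite{mf} and \cite{hm}. \cite{ll} treat heterogeneous series and parallel systems in the proportional hazard, proportional reversed hazard and scale models. Our setting is the proportional odds (PO) model of \cite{ben}, also known as the family of \cite{mo}. We write $X\sim PO(\bar F,\bl)$ if $X_1,\dots,X_n$ are independent and
\[
P(X_i>x)=\frac{\lambda_i\bar F(x)}{1-(1-\lambda_i)\bar F(x)},\qquad\lambda_i>0.
\]

The closest earlier work is that of \cite{khn}. For $X\sim PO(\bar F,\bl)$ and $Y\sim PO(\bar F,\bmu)$, their Theorem 3.3 shows that the series system of the $Y_i$ ages faster than that of the $X_i$ when $\bl$ majorizes $\bmu$. It assumes a multiple-outlier model, with two similarly ordered types of components in each system. Their Theorems 3.5 and 3.6 give versions for weak supermajorization under further restrictions, and their Theorem 3.7 treats a homogeneous series system $Y$. They propose $k$-out-of-$n$ systems and general parameter vectors for further study. The later papers of \cite{pkp} and \cite{tor} allow dependent components, but concern orders of magnitude such as the usual stochastic order.

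In this paper we determine how far these relative ageing results extend. Under majorization of the squared parameters, the order holds for parallel and $2$-out-of-$n$ systems with any number of component types. The exponent $2$ cannot be lowered there when $k<n$. For $k\ge3$, no continuous strictly monotone transformation of the parameters makes majorization sufficient. The main result, Theorem \ref{main}, measures the failure exactly. The hazard ratio can rise by a factor arbitrarily close to $k-1$, but not by more, and under weak supermajorization of the squares the exact factor is $k$. For series systems the same is true without squares. We also find the exact condition for a homogeneous $k$-out-of-$n$ system to age faster than a given one, and the largest spread of the parameters under which majorization orders series systems.

Throughout, $n\ge2$, monotonicity is meant in the weak sense, and powers of vectors are taken coordinatewise. The baseline $F$ is a distribution on $(0,\infty)$ with a continuous positive density.

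\section{Definitions and preliminaries}
Since the systems are symmetric, we label every parameter vector in \emph{decreasing} order.

\begin{definition}
We say that $\ba$ weakly supermajorizes $\bb$, written $\ba\wmaj\bb$, if $\sum_{i\ge j}a_i\le\sum_{i\ge j}b_i$ for $j=1,\dots,n$. If also the total sums are equal, $\ba$ majorizes $\bb$, written $\ba\maj\bb$.
\end{definition}

\begin{definition}
Let $X,Y$ be lifetimes with hazard rates $r_X,r_Y$ and reversed hazard rates $\tilde r_X,\tilde r_Y$. Then $Y$ ages faster than $X$ in hazard rate, written $X\gtrsim_{hr}Y$, if $r_X/r_Y$ is decreasing. It ages faster in reversed hazard rate, written $X\gtrsim_{rhr}Y$, if $\tilde r_X/\tilde r_Y$ is increasing {\normalfont\citep{rez}}.
\end{definition}

For $X\sim PO(\bar F,\bl)$ and $Y\sim PO(\bar F,\bmu)$, put
\[
\gamma(x)=\frac{r_{X_{k|n}}(x)}{r_{Y_{k|n}}(x)},\qquad
\Gamma_k(\bl,\bmu)=\sup_{0<x\le y}\frac{\gamma(y)}{\gamma(x)}.
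\]
Thus $\Gamma_k\ge1$ is the largest factor by which the hazard ratio rises, and $\Gamma_k=1$ if and only if $X_{k|n}\gtrsim_{hr}Y_{k|n}$.

Let $e_j=e_j(\bl)$ be the $j$th elementary symmetric polynomial, with $e_0=1$. Put $\theta_j=e_j/e_{j-1}$ for $1\le j\le n$, and $\theta_{n+1}=0$. We need the following classical facts.

\begin{lem}\label{classic}
Let $\bl,\bmu\in(0,\infty)^n$.
\begin{enumerate}
\item[(i)] {\normalfont(Newton; see \citealp{hlp})} The sequence $j\theta_j/(n-j+1)$, $1\le j\le n$, is decreasing. Hence so is $\theta_j$.
\item[(ii)] {\normalfont\citep{ml,moa}} Each $\theta_j$ is increasing and Schur-concave in $\bl$. Hence $\bl\wmaj\bmu$ implies $\theta_j(\bl)\le\theta_j(\bmu)$.
\item[(iii)] {\normalfont\citep{moa}} If $\bl\wmaj\bmu$, then $\bl^a\wmaj\bmu^a$ for $0<a\le1$, and $\sum\varphi(\lambda_i)\ge\sum\varphi(\mu_i)$ for every decreasing convex $\varphi$.
\end{enumerate}
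\end{lem}

We also use Chebyshev's inequality: two increasing functions of one random variable have nonnegative covariance.

It is convenient to measure time by $t=F(x)/\bar F(x)$, which increases from $0$ to $\infty$. Let $\xi_i$ indicate that component $i$ works at time $t$, so that
\[
p_i=P(\xi_i=1)=\frac{\lambda_i}{t+\lambda_i},\qquad q_i=1-p_i=\frac t{t+\lambda_i}.
\]
Write $S_A=\sum_{i\in A}\xi_i$ and $S=\sum_{i=1}^n\xi_i$. Then $P(S=j)=e_jt^{-j}\prod_iq_i$. If $\bl^{(i)}$ is $\bl$ with its $i$th coordinate removed, then
\[
\pi_i^{(j)}=P(\xi_i=1\mid S=j)=\frac{\lambda_ie_{j-1}(\bl^{(i)})}{e_j}=1-\frac{e_j(\bl^{(i)})}{e_j},\qquad\pi_i^{(0)}=0.
\]
These numbers do not depend on $t$. They are the inclusion probabilities of conditional Poisson sampling, and the next properties are well known in that context \citep{cdl}.

\begin{lem}\label{incl}
For $1\le j\le n$,
\begin{equation}\label{rec}
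\sum_i\pi_i^{(j)}=j,\qquad\theta_j\pi_i^{(j)}=\lambda_i\bigl(1-\pi_i^{(j-1)}\bigr).
\end{equation}
Moreover, $\pi_i^{(j)}$ is increasing in $j$ and decreasing in $i$, while $\pi_i^{(j)}/\lambda_i$ is increasing in $i$.
\end{lem}
\pf The identities follow from the definition. Monotonicity in $j$ follows from $\pi_i^{(j)}=\lambda_i/(\lambda_i+\theta_j(\bl^{(i)}))$ and Lemma \ref{classic}(i). The other assertions hold because $e_j(\bl^{(i)})$ and $e_{j-1}(\bl^{(i)})$ are increasing in $i$.\eop

\section{$k$-out-of-$n$ systems with component lifetimes following the PO model}
In this section we first compare two heterogeneous systems, and then a heterogeneous system with a homogeneous one. Fix $k$, and write $\pi_i=\pi_i^{(k)}$, $\pi_i'=\pi_i^{(k-1)}$ and
\[
R=P(S\ge k),\quad z=P(S=k\mid S\ge k),\quad M=E(S-k\mid S\ge k),\quad\beta=\sum_i(1-\pi_i')p_i.
\]
A subscript will show the parameter vector when necessary. Since $P(S=j)/P(S=j-1)=\theta_j/t$, a likelihood ratio comparison of the laws of $S$ given $S\ge k$ yields
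\begin{equation}\label{Mcomp}
\theta_j(\bl)\le\theta_j(\bmu)\text{ for all }j>k\quad\Longrightarrow\quad M_{\bl}\le M_{\bmu}.
\end{equation}

Let $\partial_i=\partial/\partial\lambda_i$ and $\D=-t\,\partial/\partial t$. On functions of $p_1,\dots,p_n$ we have $\D=\sum_i\lambda_i\partial_i$. The hazard rate of $X_{k|n}$ is $h(t)\,d\log t/dx$, where $h=\D\log R$. Hence $\gamma=h_{\bl}/h_{\bmu}$. Now $\lambda_i\partial_i\log R=p_iq_iP(S-\xi_i=k-1)/R=z\pi_iq_i$, so (\ref{rec}) gives
\begin{equation}\label{h}
h=z\sum_i\pi_iq_i=\frac{zt\beta}{\theta_k}.
\end{equation}
Define probability weights $\omega_i=z\pi_iq_i/h=(1-\pi_i')p_i/\beta$, and put $\bar p=\sum_i\omega_ip_i$. From $1/z=\sum_{j\ge k}e_jt^{k-j}/e_k$ we get $\D\log z=-M$. Also $\D\log q_i=-p_i$, so $\D(h\omega_i)=-h\omega_i(M+p_i)$. Summing over $i$, and noting that $\lambda_i\partial_ih=\D(h\omega_i)$, we obtain
\begin{equation}\label{J}
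J:=t\frac{\partial\log h}{\partial t}=M+\bar p,\qquad\lambda_i\partial_i\log h=-\omega_i(M+p_i).
\end{equation}
In particular, $X_{k|n}\gtrsim_{hr}Y_{k|n}$ if and only if $J_{\bl}\le J_{\bmu}$ for all $t$.

Put $V=\D M$, which is the variance of $S$ given $S\ge k$. Apply $-\D$ to the second identity in (\ref{J}). As $\D\log\omega_i=\bar p-p_i$, this gives
\[
\lambda_i\partial_iJ=\omega_i\bigl[V+p_iq_i-(p_i-\bar p)(p_i+M)\bigr].
\]
The bracket equals $p_ig(p_i)$, where $g$ is the decreasing function in
\begin{equation}\label{grad}
\partial_iJ=\frac{zt}h\,\frac{\pi_i}{(t+\lambda_i)^2}\,g(p_i),\qquad g(p)=\frac{V+\bar pM}p+1+\bar p-M-2p.
\end{equation}
The central step is to show that $g(p_i)$ can be negative only for the $k-1$ strongest components. Two lemmas prepare for it.

\begin{lem}\label{phi}
If $|A|\ge k$, then $\phi(A)=P(S_A\ge k)/R$ is decreasing in $t$, and $\phi(A)\ge P(S_A=k\mid S=k)$.
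\end{lem}
\pf By (\ref{J}), $h$ is decreasing in each $\lambda_i$. Letting $\lambda_i\downarrow0$ for $i\notin A$ gives $\D\log P(S_A\ge k)\ge h$, that is, $\D\phi(A)\ge0$. As $t\to\infty$, $\phi(A)$ tends to $e_k((\lambda_i)_{i\in A})/e_k(\bl)=P(S_A=k\mid S=k)$.\eop

For $j>k$ let $\phi_j=\phi(\{1,\dots,j-1\})$, which is increasing in $j$. Since $(S-k)_+=\sum_{j>k}\xi_j\mathbf 1\{\xi_1+\dots+\xi_{j-1}\ge k\}$ and $\D\phi_j\ge0$, we have
\begin{equation}\label{MV}
M=\sum_{j>k}p_j\phi_j,\qquad V\ge\sum_{j>k}p_jq_j\phi_j.
\end{equation}

\begin{lem}\label{tail}
Let $T=\{m+1,\dots,n\}$ with $k\le m\le n$. Put $M_T=\sum_{j\in T}p_j\phi_j$ and $\beta_T=\sum_{j\in T}(1-\pi_j')p_j$. Then
\[
\beta_T\le M_T\Bigl(1+\sum_{j\in T}\pi_j'+\sum_{j\in T}(1-\pi_j')\frac{\lambda_j}{\lambda_k}\Bigr).
\]
\end{lem}
\pf We may assume that $T$ is nonempty. Let $U=\{1,\dots,m\}$. List $T$ in any order, and let $A_j$ consist of $U$ and the predecessors of $j$ in the list. The sum $\sum_{j\in T}\xi_j\mathbf 1\{S_{A_j}\ge k\}$ equals $(S-k)_+-(S_U-k)_+$, whatever the order. Hence, by Lemma \ref{phi},
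\[
M_T=\sum_{j\in T}p_j\phi(A_j)\ge\sum_{j\in T}p_jP(S_{A_j}=k\mid S=k).
\]
Given $S=k$, the event $S_{A_j}=k$ says that $\xi_j=0$ and all working members of $T$ precede $j$. Averaging over all orders gives
\begin{equation}\label{chi}
M_T\ge E(\chi(S_T)\mid S=k),\qquad\chi(l)=\frac1{l+1}\sum_{j\in T}p_jP(\xi_j=0\mid S_T=l).
\end{equation}
The function $\chi$ is decreasing, by Lemma \ref{incl} applied to the components in $T$. Also $\beta_T=E((1+S_T)\chi(S_T)\mid S=k-1)$.

For $0\le l\le k$ let $u_l=e_{k-l}(\lambda_1,\dots,\lambda_m)$, and let $u_{k+1}=0$. Then
\[
P(S_T=l\mid S=k-1)=\theta_k\frac{u_{l+1}}{u_l}P(S_T=l\mid S=k).
\]
Define $\zeta(l)=\theta_k[(l+1)u_{l+1}/u_l+l/\lambda_k]$. The last display and (\ref{rec}) give
\begin{align*}
E(\chi(S_T)\zeta(S_T)\mid S=k)&\ge\beta_T,\\
E(\zeta(S_T)\mid S=k)&=1+\sum_{j\in T}\pi_j'+\sum_{j\in T}(1-\pi_j')\frac{\lambda_j}{\lambda_k}.
\end{align*}
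By (\ref{chi}) and Chebyshev's inequality, it remains to show that $\zeta$ is increasing.

Let hats denote quantities computed from $(\lambda_1,\dots,\lambda_m)$. For $l<k$ put $j=k-l$, so that $u_{l+1}/u_l=1/\hat\theta_j$. By (\ref{rec}),
\[
\hat\theta_j\sum_{i\le k}\frac{\hat\pi_i^{(j)}}{\lambda_i}=l+1+\sum_{k<i\le m}\hat\pi_i^{(j-1)},\qquad l=k-\sum_{i\le m}\hat\pi_i^{(j)}.
\]
Consequently
\[
\frac{\zeta(l)}{\theta_k}=\frac k{\lambda_k}-\sum_{i\le k}\hat\pi_i^{(j)}\Bigl(\frac1{\lambda_k}-\frac1{\lambda_i}\Bigr)-\sum_{k<i\le m}\Bigl(\frac{\hat\pi_i^{(j)}}{\lambda_k}+\frac{\hat\pi_i^{(j-1)}}{\hat\theta_j}\Bigr).
\]
Every subtracted term is nonnegative and increasing in $j$, and $\zeta(k)/\theta_k=k/\lambda_k$. So $\zeta$ is increasing.\eop

We can now bound the conditional variance from below.

\begin{lem}\label{key}
We have $V\ge(p_k-\bar p)(p_k+M)$. Hence $g(p_i)>0$ whenever $\lambda_i\le\lambda_k$.
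\end{lem}
\pf Take $T$ as in Lemma \ref{tail}, and let $I=\{k+1,\dots,m\}$. We have $p_i\ge p_k$ for $i\le k$, $p_i\le p_k$ for $i\in I$, and $\sum_i\pi_i'=k-1$. Therefore
\[
\beta-\beta_T\ge\sum_{i\in I}p_i+p_k\Bigl(1+\sum_{j\in T}\pi_j'\Bigr).
\]
Since $\phi_i\le\phi_j$ for $i\in I$ and $j\in T$, we also have $(M-M_T)\beta_T\le M_T\sum_{i\in I}p_i$. These two bounds and Lemma \ref{tail} give
\begin{align*}
(p_k+M)\beta_T-\beta M_T&=p_k\beta_T+(M-M_T)\beta_T-M_T(\beta-\beta_T)\\
&\le p_k\Bigl[\beta_T-M_T\Bigl(1+\sum_{j\in T}\pi_j'\Bigr)\Bigr]
\le p_kM\sum_{j\in T}(1-\pi_j')\frac{\lambda_j}{\lambda_k}.
\end{align*}
Apply this to $T=\{j:p_j\le v\}$ and integrate over $0<v<p_k$. Each $j>k$ belongs to $T$ on an interval of length $p_k-p_j\le q_j$. Moreover,
\[
\sum_{j>k}(1-\pi_j')p_j(p_k-p_j)\ge\beta(p_k-\bar p),\qquad p_kq_j\frac{\lambda_j}{\lambda_k}=q_kp_j.
\]
After division by $\beta$ we obtain
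\[
(p_k+M)(p_k-\bar p)\le\sum_{j>k}p_j\phi_j(p_k-p_j)+q_kM=\sum_{j>k}p_jq_j\phi_j\le V,
\]
by (\ref{MV}). Thus $g(p_k)\ge q_k>0$, and the last assertion follows because $g$ is decreasing.\eop

From now on, let
\[
s_k=2\quad\text{for }k<n,\qquad s_n=1.
\]
For $s\ge s_k$, the factor $\lambda_i^{1-s}\pi_i/(t+\lambda_i)^2$ is increasing in $i$. This follows from Lemma \ref{incl} if $k<n$, and from $\pi_i=1$ if $k=n$. Hence (\ref{grad}) and Lemma \ref{key} give
\begin{equation}\label{schur}
\lambda_i^{1-s}\partial_iJ\ge\max\{0,\lambda_l^{1-s}\partial_lJ\}\qquad\text{whenever }\lambda_i\le\min\{\lambda_k,\lambda_l\}.
\end{equation}
This lets us make the $n-k+1$ weakest components of the two systems agree.

\begin{lem}\label{red}
Let $s\ge s_k$ and $\bl^s\wmaj\bmu^s$. There is a vector $\bn$ such that $J_{\bl}\le J_{\bn}$ for all $t$, $\bn^s\wmaj\bmu^s$, and $\nu_j=\mu_j$ for $j\ge k$. If $\bl^s\maj\bmu^s$, then $\bn$ can be chosen with $\bn^s\maj\bmu^s$.
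\end{lem}
\pf Put $\bb=\bmu^s$ and $d_j(\ba)=\sum_{i\ge j}(b_i-a_i)$. Consider the decreasing vectors $\ba$ such that $a_n\ge\lambda_n^s$, all $d_j(\ba)\ge0$, $d_1(\ba)\le d_1(\bl^s)$, and $J_{\ba^{1/s}}\ge J_{\bl}$ for all $t$. They form a compact set containing $\bl^s$. Choose $\ba$ in this set to minimize $d_k+\dots+d_n$. It suffices to show that $a_j=b_j$ for $j\ge k$, since we may then take $\bn=\ba^{1/s}$.

Suppose not, and let $i\ge k$ be the largest index with $a_i\ne b_i$. Then $a_i<b_i$. Let $i'$ be the smallest index with $a_{i'}=a_i$, so that $d_j>0$ for $i'\le j\le i$. Add $\varepsilon$ to each of $a_{i'},\dots,a_i$. If $d_j>0$ for all $j\le i$, make no other change. Otherwise let $l$ be the largest index below $i'$ with $d_l=0$. Then $a_l>b_l\ge b_i>a_i$. In this case also subtract $(i-i'+1)\varepsilon$ from the last coordinate that equals $a_l$.

In both cases the only $d_j$ that change are positive ones. They decrease, and $d_i$ is among them. For small $\varepsilon>0$ they stay positive and the vector stays decreasing. By (\ref{schur}), $J_{\ba^{1/s}}$ increases along the move, for every $t$. This contradicts minimality.\eop

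The next lemma controls the effect of the remaining $k-1$ components.

\begin{lem}\label{kap}
Let $k\ge2$, $\kappa(t)=\beta/\sum_{j\ge k}p_j$ and $\tau=\theta_k/\sum_{j\ge k}\lambda_j$. Then $\tau\le1$, the function $\kappa$ increases from $1$ to $k\tau$, and
\begin{equation}\label{kb}
1+(2\tau-1)\sum_{l<k}q_l\le\kappa\le1+\sum_{l<k}\min\{q_l,\tau\}.
\end{equation}
\end{lem}
\pf In this proof $l$ ranges over $1,\dots,k-1$ and $j$ over $k,\dots,n$. Put $N=\sum_j\pi_j'=\sum_l(1-\pi_l')>0$. Since $\sum_j\pi_j\ge1$, Lemma \ref{incl} gives
\begin{equation}\label{chain}
\theta_k\le\theta_k\sum_j\pi_j=\sum_j\lambda_j(1-\pi_j')\le\sum_j\lambda_j\bigl(1-\pi_j^{(k-2)}\bigr)=N\theta_{k-1}.
\end{equation}
In particular $\tau\le1$. The limits of $\kappa$ at $0$ and $\infty$ follow from (\ref{rec}).

Let $\alpha=\sum_jp_jq_j/\sum_jp_j\ge q_k$ and $y_i=(1-q_i)(q_i-\alpha)$, so that $\sum_jy_j=0$. The function $(1-q)(q-\alpha)$ is increasing and nonpositive on $[0,\alpha]$, and nonnegative on $[\alpha,1]$. Hence $y_l\le y_k\le y_j$, and
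\[
\beta\,\D\log\kappa=\sum_{i=1}^n(1-\pi_i')y_i=\sum_l(1-\pi_l')y_l-\sum_j\pi_j'y_j\le Ny_k-Ny_k=0.
\]
So $\kappa$ is increasing in $t$.

Next, $\beta-\sum_jp_j=N^{-1}\sum_{l,j}(1-\pi_l')\pi_j'(p_l-p_j)$ and $p_l-p_j=q_lp_j(\lambda_l-\lambda_j)/\lambda_j$. Thus $\kappa=1+\sum_l\delta_l$, where
\[
\delta_l=q_l\frac{\sum_jc_{lj}\lambda_jq_j}{\sum_j\lambda_jq_j},\qquad c_{lj}=\frac{(1-\pi_l')\pi_j'(\lambda_l-\lambda_j)}{N\lambda_j}\ge0.
\]
By (\ref{rec}), $(1-\pi_l')\lambda_l\le\theta_k$ and $\pi_j'/\lambda_j\le1/\theta_{k-1}$. So (\ref{chain}) gives $c_{lj}\le1$, whence $\delta_l\le q_l$.

Let $w_l=\sum_jc_{lj}\lambda_j/\sum_j\lambda_j$ be the limit of $\delta_l$ as $t\to\infty$. The bound $(1-\pi_l')\lambda_l\le\theta_k$ gives $w_l\le\tau$. As $1+\sum_lw_l=k\tau$, it follows that $w_l\ge2\tau-1$. From $q_l\le q_j\le1$ we get $\delta_l\le w_l$. Finally, $c_{lj}$ and $q_j$ are both increasing in $j$, so Chebyshev's inequality gives $\delta_l\ge q_lw_l$. These bounds prove (\ref{kb}).\eop

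The following theorem is our main result.

\begin{thm}\label{main}
Let $X\sim PO(\bar F,\bl)$ and $Y\sim PO(\bar F,\bmu)$. Suppose that $k<n$ and $s\ge2$, or that $k=n$ and $s\ge1$. Then
\begin{enumerate}
\item[(i)] $\bl^s\wmaj\bmu^s$ implies $\Gamma_k(\bl,\bmu)\le k$;
\item[(ii)] $\bl^s\maj\bmu^s$ implies $\Gamma_k(\bl,\bmu)\le\max\{1,k-1\}$.
\end{enumerate}
Both constants are best possible for every such $k$, $n$ and $s$, and every baseline $F$.
\end{thm}
\pf Take $\bn$ from Lemma \ref{red}, so that $h_{\bl}/h_{\bn}$ is decreasing. If $k=1$, or if $k=2$ and the hypothesis of (ii) holds, then $\bn=\bmu$ and $\Gamma_k=1$.

Let $k\ge2$. By Lemma \ref{classic}, $\bn\wmaj\bmu$ and $\theta_j(\bn)\le\theta_j(\bmu)$ for all $j$. Hence $\tau:=\tau_{\bn}\le\tau_{\bmu}$. Also $z_{\bn}/z_{\bmu}$ is decreasing, by (\ref{Mcomp}) and $\D\log z=-M$. Since $\nu_j=\mu_j$ for $j\ge k$, formula (\ref{h}) gives
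\[
\gamma=\frac{h_{\bl}}{h_{\bn}}\cdot\frac{z_{\bn}}{z_{\bmu}}\cdot\frac{\theta_k(\bmu)}{\theta_k(\bn)}\cdot\frac{\kappa_{\bn}}{\kappa_{\bmu}}.
\]
Regard $\gamma$ as a function of $t$. For $t_1\le t_2$, Lemma \ref{kap} yields
\begin{equation}\label{rise}
\frac{\gamma(t_2)}{\gamma(t_1)}\le\frac{\kappa_{\bn}(t_2)\,\kappa_{\bmu}(t_1)}{\kappa_{\bn}(t_1)\,\kappa_{\bmu}(t_2)}\le k\tau\le k.
\end{equation}
This proves (i).

For (ii), let $k\ge3$ and $c=2\tau-1\le1$. If $c\le0$, then $k\tau\le k-1$ and we are done. Suppose that $c>0$. Write $Q=\sum_{l<k}q_l$ and $\eta=\kappa_{\bmu}-1$. Lemma \ref{classic}(iii) gives $Q_{\bn}\ge Q_{\bmu}$, so by (\ref{kb}),
\[
cQ_{\bmu}\le\eta\le Q_{\bmu},\qquad\kappa_{\bn}\ge1+c\eta.
\]
Put $y=t_2/(t_2+\nu_1)$. Majorization gives $\nu_1\ge\mu_1$, and so $Q_{\bmu}(t_2)\ge(k-1)y$. As $\eta$ increases with $t$ and $(1+c\eta)/(1+\eta)$ decreases with $\eta$,
\begin{equation}\label{den}
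\frac{\kappa_{\bn}(t_1)}{\kappa_{\bmu}(t_1)}\,\kappa_{\bmu}(t_2)\ge1+c\eta(t_2)\ge1+(k-1)c^2y.
\end{equation}
On the other hand, with $y'=\min\{y,c\}$, Lemma \ref{kap} gives
\[
\kappa_{\bn}(t_2)\le\min\{1+(k-2)\tau+y,\,k\tau\}=1+(k-2)\tau+y'\le k-1+y'-\frac{1-c}2.
\]
We claim that $(1-4c^2)y'\le(1-c)/2$. This is clear for $c\ge1/2$. For $c<1/2$ it follows from $y'\le c$ and $8c^3-3c+1\ge1-1/\sqrt2>0$. Hence
\[
\kappa_{\bn}(t_2)\le k-1+4c^2y\le(k-1)\bigl(1+(k-1)c^2y\bigr).
\]
Together with (\ref{rise}) and (\ref{den}), this proves (ii). Since $\Gamma_k\ge1$, a constant equal to $1$ cannot be lowered. The other constants are shown to be best possible in Counterexample \ref{csharp}.\eop

Theorem \ref{main}, with Counterexamples \ref{csharp} and \ref{cexp}, gives a complete classification for positive powers.

\begin{coro}\label{class}
Fix $n$, $k$ and $s>0$, and let $X\sim PO(\bar F,\bl)$ and $Y\sim PO(\bar F,\bmu)$.
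\begin{enumerate}
\item[(i)] $X_{k|n}\gtrsim_{hr}Y_{k|n}$ for all pairs with $\bl^s\wmaj\bmu^s$ if and only if $k=1$ and $s\ge2$.
\item[(ii)] $X_{k|n}\gtrsim_{hr}Y_{k|n}$ for all pairs with $\bl^s\maj\bmu^s$ if and only if $k\le2$ and $s\ge s_k$.
\end{enumerate}
\end{coro}

It is natural to ask whether some transformation other than a power restores the order for $k\ge3$. Counterexample \ref{cpsi} shows that none does.

The obstruction disappears when the second system is homogeneous. To state the condition, note that $\sum_i\pi_i\lambda_i=e_1-(k+1)\theta_{k+1}$ by (\ref{rec}). As $t\to\infty$, we have $tM\to\theta_{k+1}$ and $t\bar p\to\sum_i\pi_i\lambda_i/k$. Thus
\begin{equation}\label{inf}
\lim_{t\to\infty}tJ=\frac{e_1-\theta_{k+1}}k.
\end{equation}
For $k=n$, the sufficiency in the next theorem is Theorem 3.7 of \cite{khn}. The bound on $\bar p$ below follows their use of the inequalities of Chebyshev and Jensen.

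\begin{thm}\label{hom}
Let $X\sim PO(\bar F,\bl)$, $Y\sim PO(\bar F,\mu\one)$ and $1\le k\le n$. Then $X_{k|n}\gtrsim_{hr}Y_{k|n}$ if and only if
\[
\mu\ge\frac{k+1}{k(n+1)}\bigl(e_1(\bl)-\theta_{k+1}(\bl)\bigr).
\]
\end{thm}
\pf Let $\sigma=(n-k)/(k+1)$, so that $\theta_{k+1}(\mu\one)=\sigma\mu$. Necessity follows from (\ref{inf}).

For sufficiency, put $a=\sum_i\pi_i\lambda_i/k$. Put $b=\theta_{k+1}(\bl)/\sigma$ if $k<n$, and $b=e_1/n$ if $k=n$. The hypothesis reads $a+\sigma b\le(1+\sigma)\mu$. The inequalities of Newton and Chebyshev give $b\le e_1/n\le a$, so $b\le\mu$. Let $G(v)=v/(t+v)$, which is increasing and concave. By the inequalities of Chebyshev and Jensen,
\[
\bar p_{\bl}=\frac{\sum_i\pi_iq_ip_i}{\sum_i\pi_iq_i}\le\frac1k\sum_i\pi_ip_i\le G(a).
\]
Lemma \ref{classic}(i) gives $\theta_j(\bl)\le\theta_j(b\one)$ for $j>k$, so $M_{\bl}\le M_{b\one}$ by (\ref{Mcomp}). By (\ref{MV}) and Lemma \ref{phi}, $M_{v\one}/G(v)$ is an increasing function of $v/t$. Its limit as $v/t\to0$ is $\sigma$. Hence $M_{\mu\one}-M_{b\one}\ge\sigma(G(\mu)-G(b))$, and
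\[
J_{\mu\one}-J_{\bl}\ge(1+\sigma)G(\mu)-G(a)-\sigma G(b)\ge0
\]
by Jensen's inequality.\eop

\section{Series and parallel systems with component lifetimes following the PO model}
For series systems, Theorem \ref{main} applies with $s=1$. So if the multiple-outlier assumption is dropped from Theorem 3.3 of \cite{khn}, the hazard ratio can rise by almost the factor $n-1$. The next theorem gives the exact bound on the spread of the parameters that can replace this assumption.

\begin{thm}\label{spread}
Let $n\ge3$, $X\sim PO(\bar F,\bl)$, $Y\sim PO(\bar F,\bmu)$ and
\[
\rho_n=\frac12\Bigl(3+\sqrt{9+\frac{16}{n-2}}\Bigr).
\]
If $\bl\maj\bmu$ and $\max_i\lambda_i\le\rho_n\min_i\lambda_i$, then $X_{1:n}\gtrsim_{hr}Y_{1:n}$. No larger constant can replace $\rho_n$.
\end{thm}
\pf Both vectors lie in the cube $[\lambda_n,\lambda_1]^n$, so it suffices to show that $J$ is Schur-concave there. For $k=n$, formula (\ref{grad}) becomes
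\[
\partial_iJ=\frac{q_i^2(2q_i-\bar q)}{th},\qquad\bar q=\frac{\sum_jq_j^2}{\sum_jq_j}.
\]
Thus we need to show, for $i\ne l$, that $\bar q\le C:=2(q_i^2+q_iq_l+q_l^2)/(q_i+q_l)$. Let $q_*=\min_jq_j$. On the cube, all $q_j$ lie in $[q_*,\rho_nq_*]$, and $C\ge\frac32(q_i+q_l)\ge3q_*$. Since $\rho_n>3$,
\[
\sum_jq_j(q_j-C)=-(q_i+q_l)^2+\sum_{j\ne i,l}q_j(q_j-C)\le q_*^2\bigl[-4+(n-2)\rho_n(\rho_n-3)\bigr]=0.
\]
So $\bar q\le C$. The last assertion is proved in Counterexample \ref{cspread}.\eop

Here $\rho_3=4$, and $\rho_n$ decreases to $3$.

Each of the above results has a counterpart for the reversed hazard rate, in which series and parallel systems exchange roles.

\begin{thm}\label{dual}
Let $X\sim PO(\bar F,\bl)$, $Y\sim PO(\bar F,\bmu)$ and $\tilde\gamma=\tilde r_{X_{k:n}}/\tilde r_{Y_{k:n}}$, where $X_{k:n}$ is the $k$th smallest lifetime. Then
\[
\sup_{0<x\le y}\frac{\tilde\gamma(x)}{\tilde\gamma(y)}=\Gamma_k(\bl^{-1},\bmu^{-1}).
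\]
\end{thm}
\pf We have $P(X_{k:n}\le x)=P(n-S\ge k)$ and $q_i=\lambda_i^{-1}/(t^{-1}+\lambda_i^{-1})$. So this probability equals $R_{\bl^{-1}}(1/t)$. It follows that $\tilde\gamma=h_{\bl^{-1}}(1/t)/h_{\bmu^{-1}}(1/t)$.\eop

In particular, Theorems \ref{main} and \ref{hom} give the following.

\begin{coro}
Let $X\sim PO(\bar F,\bl)$ and $Y\sim PO(\bar F,\bmu)$. If $\bl^{-2}\wmaj\bmu^{-2}$, then $X_{1:n}\gtrsim_{rhr}Y_{1:n}$. If $\bl^{-2}\maj\bmu^{-2}$, then also $X_{2:n}\gtrsim_{rhr}Y_{2:n}$. If $\bmu=\mu\one$, then $X_{n:n}\gtrsim_{rhr}Y_{n:n}$ if and only if $\mu\le n/\sum_i\lambda_i^{-1}$.
\end{coro}

\section{Examples and counterexamples}
Everything in this section holds for every baseline $F$, because $\gamma$ depends on $x$ only through $t$.

\subsection{Examples}
The first example applies Theorem \ref{main} outside the multiple-outlier model.

\begin{example}\normalfont
Let $\bl=(7,4,2,1)$ and $\bmu=(5,5,4,2)$. Since $(49,16,4,1)\maj(25,25,16,4)$, we have $X_{4:4}\gtrsim_{hr}Y_{4:4}$ and $X_{3:4}\gtrsim_{hr}Y_{3:4}$.\eop
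\end{example}

The second evaluates the thresholds in Theorem \ref{hom}.

\begin{example}\normalfont
For $\bl=(5,4,3,2)$ we have $(e_1,e_2,e_3,e_4)=(14,71,154,120)$. The homogeneous $k$-out-of-$4$ system ages faster exactly when $\mu$ is at least $25/7$, $252/71$, $4072/1155$ and $7/2$, for $k=1,2,3,4$ respectively.\eop
\end{example}

\subsection{Counterexamples}
Let $k\ge2$ and $\ba\in(0,\infty)^{k-1}$. Form $\ba_\varepsilon\in(0,\infty)^n$ by appending $n-k+1$ coordinates equal to $\varepsilon$. For small $\varepsilon$, Lemmas \ref{classic}(i) and \ref{kap} give $\theta_j\le\theta_k\le n\varepsilon$ for $j\ge k$. Fix $t$ and let $\varepsilon\to0$. Then $z\to1$, and $1-\pi_l\le1-\pi_l'\le\theta_k/a_l\to0$ for $l<k$. Hence $\sum_{j\ge k}\pi_jq_j\to1$, and (\ref{h}) gives
\begin{equation}\label{lim}
\lim_{\varepsilon\to0}\frac{h_{\ba_\varepsilon}(t)}{h_{\bb_\varepsilon}(t)}=\gamma_0(t):=\frac{1+\sum_{l<k}t/(t+a_l)}{1+\sum_{l<k}t/(t+b_l)}.
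\end{equation}
We first use this to show that the constants in Theorem \ref{main} cannot be lowered, whatever the exponent.

\begin{counterexample}\label{csharp}\normalfont
Let $s>0$, $k\ge2$, $L>1$ and $\bb=(L,\dots,L)$. For $\ba=(1,\dots,1)$ we have $\ba_\varepsilon^s\wmaj\bb_\varepsilon^s$. As $L\to\infty$, $\gamma_0(1/L)\to1$ and $\gamma_0(\sqrt L)\to k$. By taking $L$ large and then $\varepsilon$ small, we make $\Gamma_k(\ba_\varepsilon,\bb_\varepsilon)$ exceed any given number below $k$.

For $k\ge3$, take instead $\ba=(L',1,\dots,1)$ with $(L')^s=(k-1)L^s-(k-2)$. Then $L'\ge L$ and $\ba_\varepsilon^s\maj\bb_\varepsilon^s$. Now $\gamma_0(1/L)\to1$ and $\gamma_0(\sqrt L)\to k-1$. So $\Gamma_k$ can exceed any given number below $k-1$.\eop
\end{counterexample}

The same limit rules out every continuous strictly monotone reparametrization when $k\ge3$.

\begin{counterexample}\label{cpsi}\normalfont
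Suppose that $\ba,\bb\in(0,\infty)^{k-1}$ are not permutations of each other. The numerator and denominator in (\ref{lim}) are then different rational functions, while $\gamma_0$ tends to $1$ at both $0$ and $\infty$. Hence $\gamma_0(t_1)<\gamma_0(t_2)$ for some $t_1<t_2$, and $\Gamma_k(\ba_\varepsilon,\bb_\varepsilon)>1$ for all small $\varepsilon$.

Now let $k\ge3$, and let $\psi$ be continuous and strictly monotone on $(0,\infty)$. Choose a nonconstant $\ba$, and the constant vector $\bb$ with $\sum_l\psi(b_l)=\sum_l\psi(a_l)$. With $\psi$ applied coordinatewise, $\psi(\ba_\varepsilon)\maj\psi(\bb_\varepsilon)$, but the relative ageing order fails for small $\varepsilon$.\eop
\end{counterexample}

Next we show that the exponents in Corollary \ref{class} cannot be lowered.

\begin{counterexample}\label{cexp}\normalfont
Let $0<s<s_k$. For small $v>0$ put $u=(1-v^s)^{1/s}$, and define
\[
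H(v)=u+v-\frac{uv}{u+v}=u+\frac{v^2}{u+v}\quad\text{if }k<n,\qquad H(v)=u+v\quad\text{if }k=n.
\]
In both cases $H(v)=1-v^s/s+o(v^s)$ as $v\downarrow0$. So there are small $0<v<v'$ with $H(v)>H(v')$. Let $\bl$ contain the pair $(u,v)$, let $\bmu$ contain the corresponding pair $(u',v')$, and let their other $n-2$ coordinates agree. Then $\bl^s\maj\bmu^s$.

If $k=n$, the value of $e_1-\theta_{k+1}$ at $\bl$ exceeds that at $\bmu$ by $H(v)-H(v')>0$. If $k<n$, take $k-1$ common coordinates equal to $L$ and the other $n-k-1$ equal to $\varepsilon$. As $\varepsilon\to0$ and then $L\to\infty$, $\theta_{k+1}(\bl)\to uv/(u+v)$, and similarly for $\bmu$. So the same difference tends to $H(v)-H(v')$, and is positive for suitable $L$ and $\varepsilon$. By (\ref{inf}), $\gamma$ is then strictly increasing for large $t$.\eop
\end{counterexample}

Finally, the constant $\rho_n$ in Theorem \ref{spread} cannot be increased.

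\begin{counterexample}\label{cspread}\normalfont
For $k=n$, we have $J_{\bl}=1-tW(\bl)+O(t^2)$ as $t\to0$, where $W(\bl)=\sum_i\lambda_i^{-2}/\sum_i\lambda_i^{-1}$. Let $\rho>\rho_n$, $\bmu=(\rho,\rho,1,\dots,1)$ and $\bl=(\rho+\delta,\rho-\delta,1,\dots,1)$, so that $\bl\maj\bmu$. Since $(n-2)\rho(\rho-3)>4$,
\[
\rho W(\bmu)=\frac{(n-2)\rho^2+2}{(n-2)\rho+2}>3.
\]
The function $\varphi(v)=v^{-2}-W(\bmu)/v$ therefore has $\varphi''(\rho)<0$. For small $\delta>0$ we get $\sum_i\varphi(\lambda_i)<\sum_i\varphi(\mu_i)=0$, that is, $W(\bl)<W(\bmu)$. So $\gamma$ is strictly increasing near $0$. The spread $\rho+\delta$ can be arbitrarily close to $\rho_n$. A concrete instance is $\bl=(6,4,1)$ and $\bmu=(5,5,1)$, where $W(\bl)=157/204<27/35=W(\bmu)$.\eop
\end{counterexample}

\section{Conclusion}
For $k$-out-of-$n$ systems of independent PO components with a common baseline, we have found the exact factor by which the hazard ratio can rise. It is $k$ under weak supermajorization of the squared parameters and $\max\{1,k-1\}$ under their majorization, with no squares needed for series systems. The factor does not depend on $n$, because only the $k-1$ strongest components can work against the order. We have also obtained the exact threshold for a homogeneous system to age faster than a heterogeneous one, and the exact admissible spread for series systems.

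For $k<n$ and exponents $0<s<2$, our counterexamples give only lower bounds on the largest possible value of $\Gamma_k$. Its exact value in that range, and the corresponding question for other coherent systems, remain open.

\begin{thebibliography}{99}
\bibitem[Bennett(1983)]{ben} Bennett, S. (1983). Analysis of survival data by the proportional odds model. \emph{Statistics in Medicine} 2, 273--277.
\bibitem[Chen et al.(1994)]{cdl} Chen, X.-H., Dempster, A. P. and Liu, J. S. (1994). Weighted finite population sampling to maximize entropy. \emph{Biometrika} 81, 457--469.
\bibitem[Hardy et al.(1952)]{hlp} Hardy, G. H., Littlewood, J. E. and P\'olya, G. (1952). \emph{Inequalities}, 2nd ed. Cambridge University Press.
\bibitem[Hazra and Misra(2019)]{hm} Hazra, N. K. and Misra, N. (2019). On relative ageing of coherent systems with dependent identically distributed components. arXiv:1906.08488.
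\bibitem[Kalashnikov and Rachev(1986)]{kr} Kalashnikov, V. V. and Rachev, S. T. (1986). Characterization of queueing models and their stability. In \emph{Probability Theory and Mathematical Statistics}, Vol. 2. VNU Science Press, 37--53.
\bibitem[Kundu et al.(2016)]{khn} Kundu, P., Hazra, N. K. and Nanda, A. K. (2016). Reliability study of series and parallel systems of heterogeneous component lifetimes following proportional odds model. arXiv:1612.00571.
\bibitem[Li and Li(2016)]{ll} Li, C. and Li, X. (2016). Relative ageing of series and parallel systems with statistically independent and heterogeneous component lifetimes. \emph{IEEE Transactions on Reliability} 65, 1014--1021.
\bibitem[Marcus and Lopes(1957)]{ml} Marcus, M. and Lopes, L. (1957). Inequalities for symmetric functions and Hermitian matrices. \emph{Canadian Journal of Mathematics} 9, 305--312.
\bibitem[Marshall and Olkin(1997)]{mo} Marshall, A. W. and Olkin, I. (1997). A new method for adding a parameter to a family of distributions with application to the exponential and Weibull families. \emph{Biometrika} 84, 641--652.
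\bibitem[Marshall et al.(2011)]{moa} Marshall, A. W., Olkin, I. and Arnold, B. C. (2011). \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed. Springer.
\bibitem[Misra and Francis(2015)]{mf} Misra, N. and Francis, J. (2015). Relative ageing of $(n-k+1)$-out-of-$n$ systems. \emph{Statistics and Probability Letters} 106, 272--280.
\bibitem[Panja et al.(2020)]{pkp} Panja, A., Kundu, P. and Pradhan, B. (2020). Stochastic comparisons of lifetimes of series and parallel systems with dependent and heterogeneous components. arXiv:2002.04271.
\bibitem[Pledger and Proschan(1971)]{pp} Pledger, G. and Proschan, F. (1971). Comparisons of order statistics and of spacings from heterogeneous distributions. In \emph{Optimizing Methods in Statistics}. Academic Press, 89--113.
\bibitem[Rezaei et al.(2015)]{rez} Rezaei, M., Gholizadeh, B. and Izadkhah, S. (2015). On relative reversed hazard rate order. \emph{Communications in Statistics -- Theory and Methods} 44, 300--308.
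\bibitem[Sengupta and Deshpande(1994)]{sd} Sengupta, D. and Deshpande, J. V. (1994). Some results on the relative ageing of two life distributions. \emph{Journal of Applied Probability} 31, 991--1003.
\bibitem[Torrado(2026)]{tor} Torrado, N. (2026). Comparing the reliability of coherent systems with heterogeneous, dependent and distribution-free components. arXiv:2610.06869.
\end{thebibliography}
\end{document}
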